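# A Gâteaux Smooth Set with No Rectifiable Arcs and No Uniformly Continuous Retraction

Claude

*Autonomous unpublished manuscript*

Call a closed subset $X$ of a real Hilbert space $H$ *Gâteaux smooth* if its distance function $d_X$ is Gâteaux differentiable on an open tube around $X$. Clarke, Stern and Wolenski showed that if closest points also exist throughout the tube, then $X$ is proximally smooth and the metric projection is Lipschitz near $X$. We study what remains when closest points are not assumed. In every infinite dimensional $H$ we construct a bounded closed set $X$, with $d_X$ Gâteaux differentiable on all of $H\setminus X$, in which every path of Hölder exponent greater than $1/2$ is constant, and which admits no uniformly continuous local retraction at any of its points. Both failures are extreme: in every Gâteaux smooth set, nearby points are joined by paths of Hölder exponent $1/2$, and the set is a retract of its tubular neighborhood under a continuous map that selects almost closest points. We deduce that a Gâteaux smooth set of finite topological dimension is proximally smooth.

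*Keywords:* Hilbert space, distance function, proximal smoothness, Gâteaux derivative, retraction, Hölder path, lower–$C^2$ function.

*2020 Mathematics Subject Classification:* 49J52, 41A65, 46C05, 54C15.

## 1. Introduction

Much of the geometry of a closed set $X$ in a real Hilbert space $H$ can be read from its distance function $d_X$. Clarke, Stern and Wolenski [6] call $X$ *proximally smooth* when $d_X$ is continuously differentiable on a tube
$$U(r):=\{u\in H: 0<d_X(u)<r\}.$$
They prove that this happens exactly when, at every point of the tube, $d_X$ has a Gâteaux derivative and a closest point in $X$ exists. The metric projection is then Lipschitz on every thinner tube. Thus $X$ is a Lipschitz retract of a neighborhood, and nearby points of $X$ are joined by rectifiable paths in $X$.

In $\mathbb R^n$ closest points always exist. We ask how much of these two conclusions survives in Hilbert space if only the Gâteaux derivative is assumed, in which case we call $X$ *Gâteaux smooth*.

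Our main result is an example in each infinite dimensional $H$. It is a bounded closed set whose distance function is Gâteaux differentiable at every point outside it. Nevertheless, it contains no nonconstant path of Hölder exponent greater than $1/2$, and it has no uniformly continuous local retraction at any point. We then prove the matching positive statements: every Gâteaux smooth set has paths of Hölder exponent $1/2$ between nearby points, and is a continuous retract of $X\cup U(r)$. Finally, a Gâteaux smooth set of finite topological dimension is proximally smooth, whatever the dimension of $H$.

It is well known that a Gâteaux derivative of $d_X$ does not by itself produce a closest point; see Fitzpatrick [7], Borwein, Fitzpatrick and Giles [3], and the survey of Balaganskii and Vlasov [1]. We claim no novelty for the mere existence of a nonconvex set with $d_X$ Gâteaux differentiable off $X$. The complement of an open ellipsoid in $\ell^2$, with semiaxes decreasing strictly to a positive limit, is one. That set is still proximally smooth for small $r$, however, and so it says nothing about local structure. The nonconvex Chebyshev sets of the recent preprint [15] concern a different phenomenon, since there closest points exist and differentiability fails. The local theory of Poliquin, Rockafellar and Thibault [11], like [6], couples Gâteaux differentiability with the existence of closest points. To our knowledge, neither the example nor the structure theorems below have appeared before. Borrowed techniques are credited where they are used.

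Section 2 collects background. Section 3 contains two general tools, a method for filling in simplices inside a Gâteaux smooth set and a criterion for Gâteaux smoothness. The example and the positive results are in Section 4. Section 5 gives a corresponding example for lower–$C^2$ functions.

A heuristic picture may help. Consider the functions on $[0,1]$ that vanish at $0$ and have slope $\pm1$ almost everywhere, with the norm $(\int x'^2+x^2)^{1/2}$. By switching rapidly between the slopes of two such functions we imitate their midpoint, although we never reach it. This is enough convexity to make minimizing sequences converge weakly, which is all that a Gâteaux derivative requires. On the other hand, changing the slope on a set of measure $s$ costs about $\sqrt s$ in norm, and this is the source of the exponent $1/2$. To rule out uniformly continuous retractions, we shall replace $\{\pm1\}$ by finer and finer nets of an infinite dimensional sphere.

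## 2. Preliminaries on the distance function

Throughout, $X$ is a nonempty closed subset of a real Hilbert space $H$. We write $B(x,a)$ for an open ball and $\rightharpoonup$ for weak convergence. For $0<r\le\infty$ put $T(r):=X\cup U(r)$. We say that $X$ is *Gâteaux smooth of radius $r$* if $d_X$ is Gâteaux differentiable at each point of $U(r)$. It is *proximally smooth of radius $r$* if $d_X$ is continuously differentiable there.

The following combines Theorem 4.1, Corollary 4.7 and Theorem 4.8 of [6].

**Theorem 2.1.** *Let $X$ be Gâteaux smooth of radius $r$, and suppose that each point of $U(r)$ has a closest point in $X$. Then $X$ is proximally smooth of radius $r$. If $r<\infty$, the metric projection is Lipschitz of rank $r/(r-r')$ on $U(r')$ for $0<r'<r$. If $r=\infty$, then $X$ is convex.*

A sequence $x_n\in X$ is *minimizing for $u$* if $\|u-x_n\|\to d_X(u)$. The next lemma is a standard criterion of Šmulian type (compare [7]). We include its proof.

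**Lemma 2.2.**

(1) *The function $d_X^2$ is Gâteaux differentiable at $u$ if and only if every minimizing sequence for $u$ converges weakly. The limit $p(u)$ is then independent of the sequence, and the derivative is $2(u-p(u))$.*

(2) *On the set of such points $u$, the map $p$ is continuous from the norm topology to the weak topology.*

**Proof.** If $x_n$ is minimizing for $u$, then for $v\in H$ and $t>0$,
$$d_X^2(u+tv)\le d_X^2(u)+2t\liminf_n\langle u-x_n,v\rangle+t^2\|v\|^2. \tag{2.1}$$
If the derivative $\zeta$ exists, applying (2.1) to $\pm v$ gives $2(u-x_n)\rightharpoonup\zeta$.

Conversely, suppose that all minimizing sequences converge weakly. By interlacing, they have a common limit $p(u)$. Given $t_n\downarrow0$, choose $x_n\in X$ with $\|u+t_nv-x_n\|^2\le d_X^2(u+t_nv)+t_n^2$. This sequence is minimizing for $u$, and
$$d_X^2(u+t_nv)-d_X^2(u)\ge 2t_n\langle u-x_n,v\rangle-t_n^2 .$$
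Together with (2.1), this proves part 1.

For part 2, let $u_n\to u$ and fix $v$. Choose $x_n\in X$ with $\|u_n-x_n\|\le d_X(u_n)+1/n$ and $|\langle x_n-p(u_n),v\rangle|\le1/n$. Then $x_n$ is minimizing for $u$, so $\langle p(u_n),v\rangle\to\langle p(u),v\rangle$. □

Clearly $p(u)=u$ on $X$. Hence $X$ is Gâteaux smooth of radius $r$ exactly when $p$ is defined on all of $T(r)$. We have $\|u-p(u)\|\le d_X(u)$, but $p(u)$ need not belong to $X$.

We require two further known facts. The first follows from Bonami's inequality [2]; see the Small-Set Expansion Theorem in [10, Section 9.5].

**Theorem 2.3.** *Let $\xi$ be uniformly distributed on $\{-1,1\}^n$. Let $\zeta$ be obtained from $\xi$ by changing the sign of each coordinate independently with probability $\delta\in(0,1/2)$. Then for every $A\subseteq\{-1,1\}^n$,*
$$\mathbb P(\xi\in A,\ \zeta\in A)\le \mathbb P(\xi\in A)^{1/(1-\delta)} .$$

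The second is [8, Theorem VI 1]. Here and below, $\dim$ denotes covering dimension.

**Theorem 2.4.** *If $K$ is a compact metric space with $\dim K<k$, then every continuous map $K\to\mathbb R^k$ is a uniform limit of continuous maps that omit the value $0$.*

## 3. General results

Since $p$ need not take values in $X$, we cannot use it to project a given map onto $X$. We shall instead move the map toward $X$ in infinitely many steps, each of which removes a fixed fraction of the remaining error. This scheme is in the spirit of Nash [9], and each step is an approximate proximal point step. The first lemma supplies the fixed fraction.

**Lemma 3.1.** *Let $X$ be Gâteaux smooth of radius $r$, let $P$ be a simplex of dimension $k\ge1$, and put*
$$\theta:=1-\frac{3}{4(k+1)} .$$
*Let $u:P\to H$ and $w:P\to T(r)$ be continuous, and let $\eta>0$. Then there are points $x_1,\dots,x_m\in X$ and a continuous partition of unity $\varphi_1,\dots,\varphi_m$ on $P$ such that, with $\tilde u:=\sum\varphi_ix_i$, the following hold on $P$:*
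$$\sum\varphi_i\|x_i-w\|^2\le d_X^2(w)+\eta, \tag{3.1}$$
$$\sum\varphi_i\|x_i-\tilde u\|^2\le\theta\sum\varphi_i\|x_i-u\|^2+\eta. \tag{3.2}$$

**Proof.** Define on $P$
$$q:=p(w)-u,\qquad s:=d_X^2(w)+2\langle p(w)-w,w-u\rangle+\|w-u\|^2 .$$
By Lemma 2.2, $q$ is bounded and weakly continuous, and $s$ is continuous. If $z_n$ is minimizing for $w(t)$, then $z_n-u(t)\rightharpoonup q(t)$ and $\|z_n-u(t)\|^2\to s(t)$. Consequently $\|q\|^2\le s$, and
$$z_n-p(w(t))\rightharpoonup0,\qquad \|z_n-p(w(t))\|^2\to s(t)-\|q(t)\|^2. \tag{3.3}$$

Fix $\delta\in(0,1)$. Each $a\in P$ has an open neighborhood $V_a$ on which the four functions
$$\|u-u(a)\|,\quad \|w-w(a)\|,\quad |s-s(a)|,\quad |\langle q-q(a),q(a)\rangle|$$
are less than $\delta$. Triangulate $P$ so finely that the star of the $i$th vertex lies in some $V_{a_i}$, and let $\varphi_i$ be the barycentric coordinate of that vertex. At most $k+1$ of the $\varphi_i$ are nonzero at any point.

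Put $q_i:=q(a_i)$. Choose $x_1,\dots,x_m$ in turn, taking $x_i$ far along a minimizing sequence for $w(a_i)$, and write $e_i:=x_i-p(w(a_i))$. By (3.3) we can arrange that
$$\|x_i-w(a_i)\|<d_X(w(a_i))+\delta,\qquad \big|\,\|e_i\|^2-s(a_i)+\|q_i\|^2\big|<\delta,$$
$$|\langle e_i,q_j\rangle|<\delta\ \text{ for all } j,\qquad |\langle e_i,e_j\rangle|<\delta\ \text{ for } j<i .$$

Now fix $t\in P$. The constants implied by $O(\delta)$ below depend only on $X$, $u$ and $w$. If $\varphi_i(t)>0$, then $\|x_i-w\|\le d_X(w)+3\delta$, which gives (3.1) for small $\delta$. For the same indices,
$$x_i-u=q_i+e_i+O(\delta),\qquad \|x_i-u\|^2=s+O(\delta). \tag{3.4}$$
With $Q:=\sum\varphi_iq_i$, it follows that
$$\|\tilde u-u\|^2=\|Q\|^2+\sum\varphi_i^2\,(s-\|q_i\|^2)+O(\delta).$$

Let $M:=\max_i\varphi_i(t)$. Expanding $\|Q-Mq/2\|^2\ge0$ gives
$$\|Q\|^2\ge M\langle q,Q\rangle-\tfrac14M^2\|q\|^2\ge\sum\varphi_i^2\|q_i\|^2-\delta-\tfrac14M^2s .$$
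Since $M^2\le\sum\varphi_i^2$ and $\sum\varphi_i^2\ge1/(k+1)$, we obtain
$$\|\tilde u-u\|^2\ge(1-\theta)s-O(\delta).$$
Combine this with (3.4) and the identity
$$\sum\varphi_i\|x_i-\tilde u\|^2=\sum\varphi_i\|x_i-u\|^2-\|\tilde u-u\|^2 .$$
For small $\delta$ the result is (3.2). □

The number $\theta$ tends to $1$ as $k$ grows. It will be essential that the next result nevertheless involves no loss depending on $k$.

**Theorem 3.2.** *Let $X$ be Gâteaux smooth of radius $r$, and let $P$ be a simplex of dimension $k\ge1$. Let $y:P\to H$ and $R:P\to\mathbb R$ be continuous, with $d_X(y)<R\le r$. Then every continuous $g_0:\partial P\to X$ satisfying $\|g_0-y\|<R$ extends to a continuous $g:P\to X$ satisfying $\|g-y\|<R$.*

**Proof.** By compactness there is $\kappa>0$ such that $R_0:=R-\kappa$ still satisfies $d_X(y)<R_0$ on $P$ and $\|g_0-y\|<R_0$ on $\partial P$. For $t\in P$, $v\in H$ and $\nu\ge0$, put
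$$G(t,v,\nu):=\inf_{x\in X}\big\{\|x-v\|^2+\nu\|x-y(t)\|^2\big\}.$$
With $w=(v+\nu y)/(1+\nu)$, we have
$$\|x-v\|^2+\nu\|x-y\|^2=(1+\nu)\|x-w\|^2+\frac{\nu}{1+\nu}\|v-y\|^2. \tag{3.5}$$
In particular $G$ is continuous. It is also Lipschitz in $v$, uniformly in $t$, when $v$ and $\nu$ remain bounded.

*Step 1: The initial map.* Let $o$ be the barycenter of $P$. Write each $t\ne o$ as $o+\lambda(t)(\pi(t)-o)$, with $\pi(t)\in\partial P$ and $0<\lambda(t)\le1$, and put $\lambda(o)=0$. Define
$$u_0:=\min\{1,2\lambda\}\;g_0\circ\pi,\qquad u_0(o):=0.$$
This is a continuous extension of $g_0$. For some $\lambda_0\in(1/2,1)$, we have $u_0\in X$ and $\|u_0-y\|<R_0$ on the collar $W:=\{\lambda\ge\lambda_0\}$.

Put $\mu:=N(1-\lambda)$. We claim that if the constant $N$ is large, then
$$G(t,u_0(t),\mu(t))\le\mu(t)R_0(t)^2\quad\forall t\in P. \tag{3.6}$$
On $W$, take $x=u_0(t)$. Off $W$, take $x\in X$ with $\|x-y(t)\|^2\le R_0(t)^2-c$, where $c>0$ is independent of $t$ by compactness. Then $\|x-u_0(t)\|^2$ is bounded independently of $t$ and $N$, while $\mu(t)c\ge N(1-\lambda_0)c$. This proves the claim, and we fix such an $N$.

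*Step 2: The iteration.* Let $b\in(0,r)$ be a small number, to be specified in Step 3. Put $A:=\mu R_0^2+b^2$ and $\mu_n:=\theta^n\mu$. We construct continuous maps $u_n:P\to H$, equal to $g_0$ on $\partial P$, such that on $P$
$$G_n:=G(\cdot,u_n,\mu_n)<\theta^nA,\qquad \|u_{n+1}-u_n\|^2<\theta^nA. \tag{3.7}$$

The first inequality holds for $n=0$ by (3.6). Suppose it holds for $n$, and put $w_n:=(u_n+\mu_ny)/(1+\mu_n)$. By (3.5),
$$(1+\mu_n)\,d_X^2(w_n)<\mu_nR_0^2+b^2,$$
so $w_n$ takes values in $T(r)$. Apply Lemma 3.1 to $u_n$ and $w_n$. From (3.1) and (3.5),
$$\sum\varphi_i\big(\|x_i-u_n\|^2+\mu_n\|x_i-y\|^2\big)\le G_n+(1+N)\eta .$$
By convexity,
$$\|\tilde u-u_n\|^2\le G_n+(1+N)\eta. \tag{3.8}$$
Using (3.2), we also have
$$G(\cdot,\tilde u,\mu_{n+1})\le\sum\varphi_i\big(\|x_i-\tilde u\|^2+\theta\mu_n\|x_i-y\|^2\big)\le\theta G_n+(2+N)\eta. \tag{3.9}$$

We restore the boundary values by setting
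$$u_{n+1}:=\tilde u+\lambda\,(g_0-\tilde u)\circ\pi ,$$
the last term being $0$ at $o$. Since $G_n=0$ on $\partial P$, (3.8) gives $\|u_{n+1}-\tilde u\|^2\le(1+N)\eta$ on $P$. The continuous function $\theta^nA-G_n$ has a positive minimum on $P$. So if $\eta$ is small enough, (3.8) and (3.9) yield the second inequality of (3.7) for $n$ and the first for $n+1$.

*Step 3: The limit.* By (3.7), $u_n$ converges uniformly to a continuous extension $g$ of $g_0$, and
$$\|g-u_0\|\le\frac{\sqrt A}{1-\sqrt\theta}.$$
Fix $t$, and choose $z_n\in X$ with $\|z_n-u_n\|^2+\theta^n\mu\|z_n-y\|^2<\theta^nA$. Then $z_n\to g(t)$. Hence $g(t)\in X$ and
$$\mu\|g-y\|^2\le\mu R_0^2+b^2 .$$

Take $b\le N(1-\lambda_0)$. If $\mu(t)\ge b$, then $\|g-y\|^2\le R_0^2+b$. If $\mu(t)<b$, then $t\in W$, and so
$$\|g-y\|<R_0+\frac{\sqrt{bR_0^2+b^2}}{1-\sqrt\theta}.$$
Neither $R_0$ nor $\theta$ depends on $b$. Thus for $b$ small enough, $\|g-y\|<R_0+\kappa=R$ everywhere on $P$. □

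We turn to a sufficient condition for Gâteaux smoothness. When $J$ is the identity, (3.10) below is the familiar parallelogram estimate for a convex set.

**Proposition 3.3.** *Let $J$ be a bounded injective linear map from $H$ into a Hilbert space. Suppose that for all $u\in H$ and $x_0,x_1\in X$,*
$$\|J(x_0-x_1)\|^2\le2\|u-x_0\|^2+2\|u-x_1\|^2-4d_X^2(u). \tag{3.10}$$
*Then $X$ is Gâteaux smooth of radius $\infty$. If $X$ is also bounded, then for each $h\in H$ the function $u\mapsto\langle(d_X^2)'(u),h\rangle$ is uniformly continuous on $H$.*

**Proof.** If $x_n$ is minimizing for $u$, then $Jx_n$ is a Cauchy sequence by (3.10). Since $J$ is injective, the bounded sequence $x_n$ has only one weak cluster point. Lemma 2.2 gives the first assertion.

Let $x_n$ and $z_n$ be minimizing for $u$ and $v$ respectively. Apply (3.10) to the pair $x_n,z_n$ at $u$ and at $v$, and add. This gives
$$\|J(x_n-z_n)\|^2\le2\langle x_n-z_n,u-v\rangle+o(1).$$
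If $X$ has diameter $D$, it follows that $\|J(p(u)-p(v))\|^2\le2D\|u-v\|$. We also have $\|p(u)-p(v)\|\le D$. Hence for any $\zeta$ in the target space of $J$,
$$|\langle p(u)-p(v),h\rangle|\le\|\zeta\|\sqrt{2D\|u-v\|}+D\|h-J^*\zeta\| .$$
The range of $J^*$ is dense because $J$ is injective, and the second assertion follows. □

## 4. Gâteaux smooth sets

We begin with the main example.

**Theorem 4.1.** *Every infinite dimensional real Hilbert space $H$ contains a bounded closed set $X$, with more than one point, such that the following hold:*

(a) *$X$ is Gâteaux smooth of radius $\infty$. Moreover, $u\mapsto\langle(d_X^2)'(u),h\rangle$ is uniformly continuous on $H$ for each $h\in H$.*

(b) *Every connected subset of $X$ with more than one point has positive two dimensional Hausdorff measure. In particular, a path in $X$ is constant if it is rectifiable, or Hölder of some exponent greater than $1/2$.*

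(c) *Let $\bar x\in X$ and $0<a\le1$. For every uniformly continuous map $\rho:B(\bar x,a)\to X$, there is $x\in X\cap B(\bar x,a)$ with $\|\rho(x)-x\|>a/40$.*

**Remark 4.2.**

(1) Part (c) excludes uniformly continuous local retractions, and even approximate ones, at every point and every small scale. In particular $X$ is not proximally smooth of any radius. It is not prox-regular at any point either, since the metric projection would be Lipschitz near such a point [11].

(2) By [6, Theorem 2.1], a limiting subgradient of $d_X$ at $u\notin X$ is a weak limit of vectors $(u_n-x_n)/d_X(u_n)$, where $u_n\to u$ and $x_n$ is closest to $u_n$. By Lemma 2.2 it equals $(u-p(u))/d_X(u)$. So $d_X$ is strictly differentiable and regular off $X$, in the sense of [6]. The example therefore satisfies all three conditions (h), (i), (j) of [6, Corollary 4.14], each of which characterizes proximal smoothness in $\mathbb R^n$.

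**Proof of the theorem.** For a separable real Hilbert space $(E,|\cdot|)$, let $H_E$ be the space of functions
$$x(t)=\int_0^tx'(s)\,ds,\qquad x'\in L^2([0,1];E),$$
with the Hilbert norm given by $\|x\|^2=\|x'\|_2^2+\|x\|_2^2$. Here $\|\cdot\|_2$ is the $L^2$ norm. Note that
$$\|x'\|_2^2\le\|x\|^2\le2\|x'\|_2^2. \tag{4.1}$$
For a nonempty closed set $C\subseteq E$, put
$$X_C:=\{x\in H_E: x'(t)\in C\ \text{ for almost every } t\}.$$
This is a nonempty closed subset of $H_E$.

**Claim 4.3.** *The set $X_C$ satisfies (3.10), with $J$ the inclusion of $H_E$ in $L^2([0,1];E)$.*

We use the classical chattering construction of the calculus of variations. Let $I_n$ be the union of the left halves of the intervals $[j/n,(j+1)/n]$, $0\le j<n$. For every integrable $h$, scalar or $E$-valued, and every $t$,
$$\int_{[0,t]\cap I_n}h\ \longrightarrow\ \frac12\int_0^th\quad\text{in norm.} \tag{4.2}$$
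This is clear for step functions, and follows in general by density.

Given $x_0,x_1\in X_C$, define $z_n\in X_C$ by $z_n'=x_0'$ on $I_n$ and $z_n'=x_1'$ elsewhere. By (4.2), $z_n\to(x_0+x_1)/2$ pointwise and boundedly, hence in $L^2$. Again by (4.2), $\|z_n'-u'\|_2^2$ tends to the mean of $\|x_0'-u'\|_2^2$ and $\|x_1'-u'\|_2^2$. The parallelogram law in $L^2$ now gives
$$\lim_n\|z_n-u\|^2=\tfrac12\|x_0-u\|^2+\tfrac12\|x_1-u\|^2-\tfrac14\|x_0-x_1\|_2^2. \tag{4.3}$$
The left side is at least $d_{X_C}^2(u)$, which proves the claim.

We now choose $C$. Let $S$ be the unit sphere of $\ell^2$ and $(e_k)$ the standard basis. For $k\ge1$, let $C_k$ be a maximal subset of $S$ whose points are at mutual distance at least $1/k$. Every point of $S$ is then within $1/k$ of a point of $C_k$. Put
$$E:=\ell^2\oplus\ell^2,\qquad C:=\bigcup_{k\ge1}C_k\times\{e_k\},\qquad X:=X_C .$$
The set $C$ is countable and closed, and its points have norm $\sqrt2$. Furthermore,
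$$\text{each point of } C_k\times\{e_k\} \text{ is at distance at least } 1/k \text{ from the rest of } C. \tag{4.4}$$

It suffices to prove the theorem for $H=H_E$. Indeed, any infinite dimensional $H$ contains an isometric linear copy of $H_E$, and we may place $X$ in that copy. This adds to $d_X^2$ only the squared norm of the orthogonal component, and a map $\rho$ as in (c) can be restricted to the copy.

*Proof of* (a). The set $X$ is bounded by (4.1). Apply Claim 4.3 and Proposition 3.3.

*Proof of* (b). Let $K\subseteq X$ be connected and contain distinct points $x_0,x_1$. Since $C$ is countable, there are $k$ and $c\in C_k\times\{e_k\}$ such that
$$A:=\{t: x_0'(t)=c\ne x_1'(t)\}$$
has measure $|A|>0$. For $x\in X$, let $m(x)$ be the measure of $\{t\in A:x'(t)\ne c\}$. By (4.4) and (4.1),
$$|m(x)-m(z)|\le k^2\|x-z\|^2\quad\forall x,z\in X .$$
Since $m(x_0)=0$ and $m(x_1)=|A|$, we have $m(K)=[0,|A|]$. Therefore any countable cover of $K$ by sets of diameters $\delta_j$ satisfies $\sum\delta_j^2\ge|A|/k^2$. This is the first assertion. The second follows because the paths in question have images of Hausdorff dimension less than $2$.

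*Proof of* (c). We shall extract from $\rho$ a random partition of a high dimensional cube into small pieces that rarely separates nearby points. The impossibility of such partitions is a known phenomenon; compare Charikar et al. [5].

Put $\tau:=a^2/25$. Suppose, contrary to (c), that $\|\rho(x)-x\|\le a/40=\sqrt\tau/8$ on $X\cap B(\bar x,a)$. Let $\omega$ be the modulus of continuity of $\rho$, and fix $k$ so large that
$$\omega(1/k)+1/k\le\sqrt\tau/8 .$$
For $\xi\in S$, define $u_\xi\in H_E$ by $u_\xi'=(\xi,e_k)$ on $[0,\tau]$ and $u_\xi'=\bar x'$ on $(\tau,1]$. By (4.1),
$$\|u_\xi-\bar x\|^2\le16\tau<a^2,\qquad\|u_\xi-u_\zeta\|\le|\xi-\zeta| .$$
When $c\in C_k$ we have $u_c\in X$. Comparing $u_\xi$ with such a $u_c$, where $|c-\xi|\le1/k$, we find that
$$\|\rho(u_\xi)-u_\xi\|\le\sqrt\tau/4\quad\forall\xi\in S. \tag{4.5}$$

Let $z_\xi:[0,1]\to C$ be a measurable representative of the derivative of $\rho(u_\xi)$. Call $t\in[0,\tau]$ *good for $\xi$* if $|z_\xi(t)-(\xi,e_k)|\le1$. Since $|e_j-e_k|>1$ for $j\ne k$, at a good $t$ we have
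$$z_\xi(t)=(c,e_k)\quad\text{with } c\in C_k \text{ and } \langle c,\xi\rangle\ge\tfrac12. \tag{4.6}$$

Let $t$ be uniformly distributed on $[0,\tau]$. For fixed $\xi,\zeta\in S$, Chebyshev's inequality, with (4.5) and (4.4) respectively, gives
$$\mathbb P(t\text{ is not good for }\xi)\le\frac1{16}, \tag{4.7}$$
$$\mathbb P\big(t\text{ is good for }\xi\text{ and }z_\zeta(t)\ne z_\xi(t)\big)\le\frac{k^2\,\omega(|\xi-\zeta|)^2}{\tau}. \tag{4.8}$$
Fix $\delta\in(0,1/2)$ with $k^2\omega(8\sqrt\delta)^2\le\tau/16$.

Now let $\xi$ be uniformly distributed on the cube $n^{-1/2}\{-1,1\}^n\subseteq S$. Obtain $\zeta$ by changing each sign independently with probability $\delta$, and take $(\xi,\zeta)$ independent of $t$. Since $\mathbb E|\xi-\zeta|^2=4\delta$, the probability that $|\xi-\zeta|>8\sqrt\delta$ is at most $1/16$. Let $\mathcal E$ be the event that $t$ is good for both $\xi$ and $\zeta$, and that $z_\xi(t)=z_\zeta(t)$. Using (4.7) twice and (4.8) once, we obtain
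$$\mathbb P(\mathcal E)\ge1-\frac4{16}=\frac34. \tag{4.9}$$

On the other hand, fix $t$. For $c\in C_k$, let $A_c$ be the set of points $\xi$ of the cube for which $t$ is good and $z_\xi(t)=(c,e_k)$. These sets are disjoint, and (4.6) gives
$$\mathbb P(\xi\in A_c)\le4\,\mathbb E\langle c,\xi\rangle^2\le4/n .$$
By Theorem 2.3,
$$\mathbb P(\mathcal E\mid t)=\sum_c\mathbb P(\xi\in A_c,\ \zeta\in A_c)\le\sum_c\mathbb P(\xi\in A_c)^{1/(1-\delta)}\le(4/n)^{\delta/(1-\delta)} .$$
As $\delta$ does not depend on $n$, this contradicts (4.9) for large $n$. □

The next theorem shows that the example cannot be improved, either by including the exponent $1/2$ in (b) or by deleting the word "uniformly" in (c). This is so even if differentiability is required only on a tube.

**Theorem 4.4.** *Let $X$ be Gâteaux smooth of radius $r\in(0,\infty]$. Then the following hold:*

(1) *Any $x_0,x_1\in X$ with $\|x_0-x_1\|<2r$ are joined by a path $\gamma:[0,1]\to X$ such that*
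$$\|\gamma(t)-\gamma(s)\|\le7\,\|x_0-x_1\|\,|t-s|^{1/2}\quad\forall s,t\in[0,1].$$

(2) *For each $\varepsilon>0$ there is a continuous retraction $\rho:T(r)\to X$ such that*
$$\|\rho(u)-u\|\le(1+\varepsilon)\,d_X(u)\quad\forall u\in T(r).$$

(3) *$X$ is a strong deformation retract of $T(r)$. In particular, $X$ is contractible if $r=\infty$.*

**Proof.** Let $x,x'\in X$ and $\|x-x'\|<L<2r$. Apply Theorem 3.2 with $k=1$, $y\equiv(x+x')/2$ and $R\equiv L/2$. We obtain a path from $x$ to $x'$ in $X\cap B(y,L/2)$. Some point $z$ of this path is equidistant from $x$ and $x'$, and then
$$\|z-x\|^2=\|z-x'\|^2=\|z-y\|^2+\tfrac14\|x-x'\|^2<L^2/2 .$$

For part 1 we may assume $x_0\ne x_1$. Take $\|x_0-x_1\|<L<2r$. Repeating the construction above defines $\gamma$ on the dyadic rationals, with increments less than $2^{-n/2}L$ over dyadic intervals of length $2^{-n}$.

Let $s<t$ be dyadic, with $2^{-n}\le t-s<2^{1-n}$. Then $[s,t]$ is a union of nonoverlapping dyadic intervals of length at most $2^{-n}$, with at most two of each length. Hence
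$$\|\gamma(t)-\gamma(s)\|\le\frac{2L}{1-2^{-1/2}}\,|t-s|^{1/2}.$$
Since $X$ is closed, $\gamma$ extends continuously to $[0,1]$. As $2/(1-2^{-1/2})<7$, part 1 follows on taking $L$ close to $\|x_0-x_1\|$.

To pass from simplices to the whole tube we use the usual nerve construction; compare Tsar'kov's work [13] on continuous selections of almost closest points. On $U(r)$ put
$$R:=\min\{(1+\varepsilon)d_X,\ r\},\qquad R_1:=(d_X+R)/2 .$$
Each $a\in U(r)$ is the center of an open ball $B_a\subseteq U(r)$ such that
$$\|u-v\|+R_1(v)<R(u)\quad\forall u,v\in B_a. \tag{4.10}$$
Every open cover of a metric space has an open star refinement. So there is a locally finite partition of unity $(\psi_i)$ on $U(r)$, with nonempty sets $V_i:=\{\psi_i>0\}$, such that for each $u$ all the $V_i$ containing $u$ lie in a single ball $B_a$.

Choose $v_i\in V_i$, and let $\mathcal N$ be the nerve of $(V_i)$. Let $y:\mathcal N\to H$ be affine on each simplex and send the vertex $i$ to $v_i$. Each simplex is mapped into some $B_a$, hence into $U(r)$. Choose $g(i)\in X$ with $\|g(i)-v_i\|<R_1(v_i)$. By Theorem 3.2 and induction over the skeleta, $g$ extends to a map $\mathcal N\to X$ that is continuous on each simplex and satisfies $\|g-y\|<R_1(y)$.

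Let $\psi(u)\in\mathcal N$ be the point with barycentric coordinates $\psi_i(u)$, and put $\rho:=g\circ\psi$. Locally $\psi$ takes values in a finite subcomplex, so $\rho$ is continuous on $U(r)$. The points $u$ and $y(\psi(u))$ lie in a common ball $B_a$. Thus (4.10) gives
$$\|\rho(u)-u\|<R(u)\quad\forall u\in U(r).$$
Extend $\rho$ by the identity on $X$. For $x\in X$ and $u\in T(r)$ we have $\|\rho(u)-x\|\le(2+\varepsilon)\|u-x\|$, so $\rho$ is continuous on $T(r)$. This proves part 2.

Finally, $\|\rho(u)-u\|<r$, so the segment from $u$ to $\rho(u)$ lies in $T(r)$. Moving along these segments proves part 3. □

**Remark 4.5.** For the particular sets $X_C$, the existence of $1/2$-Hölder paths and of continuous retractions is classical. The paths are versions of Wilson's helix [14], and the retractions come from the theory of decomposable sets; see Bressan and Colombo [4]. The point of Theorem 4.4 is that Gâteaux differentiability alone forces these properties.

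Our last result in this section shows that the failure of proximal smoothness can always be detected in the topology of $X$. Its proof ends with a degree argument. A related one, going back to Federer, is used by Rmoutil and Zajíček [12] to compute the dimension of proximally smooth sets.

**Theorem 4.6.** *Let $X$ be Gâteaux smooth of radius $r$, and suppose that some $u\in U(r)$ has no closest point in $X$. Then for every $k\ge1$ there is a compact set $K\subseteq X$ with $\dim K\ge k$.*

**Proof.** Let $x_n$ be minimizing for $u$, and put $e_n:=x_n-p(u)$. Then $e_n\rightharpoonup0$ and
$$\|e_n\|^2\to\sigma^2:=d_X^2(u)-\|u-p(u)\|^2 .$$
We have $\sigma>0$, since otherwise $p(u)$ would be a closest point. Fix $\beta>0$ with $d_X(u)+\beta<r$, and put
$$c:=\frac{\sigma}{k\sqrt{2(k+1)}},\qquad\eta:=\frac{\beta c}2 .$$

Select $k+1$ terms, relabeled $x_0,\dots,x_k$, such that $\|u-x_i\|^2\le d_X^2(u)+\eta$ and all eigenvalues of the Gram matrix of $e_0,\dots,e_k$ are at least $\sigma^2/2$. This is possible because $e_n\rightharpoonup0$. The space
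$$V:=\Big\{v\in\operatorname{span}\{e_0,\dots,e_k\}:\ \sum_i\langle e_i,v\rangle=0\Big\}$$
has dimension $k$.

For a unit vector $v\in V$, put $m:=\max_i\langle e_i,v\rangle$. The numbers $\langle e_i,v\rangle$ sum to $0$, so they lie in $[-km,m]$. Their squares sum to at least $\sigma^2/2$. Hence $m\ge c$.

Let $D$ be the closed unit ball of $V$. By Theorem 4.4 there is a continuous $\rho:u+\beta D\to X$ with $\|\rho(y)-y\|^2\le d_X^2(y)+\eta$. Given a unit vector $v\in V$, put $y=u+\beta v$ and $z=\rho(y)$, and choose $i$ with $\langle e_i,v\rangle\ge c$. Then
$$\begin{aligned}
d_X^2(u)+2\beta\langle u-z,v\rangle+\beta^2&\le\|y-z\|^2\le\|y-x_i\|^2+\eta\\
&\le d_X^2(u)+2\beta\langle u-x_i,v\rangle+\beta^2+2\eta .
\end{aligned}$$
Therefore
$$\langle\rho(u+\beta v)-p(u),v\rangle\ge c-\eta/\beta=c/2. \tag{4.11}$$

Let $K:=\rho(u+\beta D)$, and suppose that $\dim K<k$. By Theorem 2.4 there is a continuous $h:K\to V\setminus\{0\}$ such that $h(z)$ is always within $c/4$ of the orthogonal projection of $z-p(u)$ onto $V$. By (4.11), the map $F(v):=h(\rho(u+\beta v))$ satisfies $\langle F(v),v\rangle>0$ on the unit sphere of $V$. But by Brouwer's theorem $-F/\|F\|$ has a fixed point in $D$. That point is a unit vector with $\langle F(v),v\rangle<0$, a contradiction. □

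Covering dimension does not increase on passing to closed subsets. Theorems 4.6 and 2.1 therefore give the following extension of the Gâteaux criterion in [6, Corollary 4.14].

**Corollary 4.7.** *Let $X$ be a nonempty closed set of finite covering dimension in an arbitrary real Hilbert space. Then $X$ is proximally smooth of radius $r$ if and only if it is Gâteaux smooth of radius $r$. If such an $X$ is Gâteaux smooth of radius $\infty$, then it is convex.*

## 5. Gâteaux smooth epigraphs and the lower–$C^2$ property

In [6, Theorem 5.2 and Remark 5.3], proximal smoothness of the epigraph of a Lipschitz function $f$ is identified with the lower–$C^2$ property. On a ball, that property expresses $f+\sigma\|\cdot\|^2$, for some $\sigma>0$, as a maximum of affine functions, so that this sum is convex. Gâteaux smoothness of the epigraph does not imply this on even one ball.

**Theorem 5.1.** *On the space $H_{\mathbb R}$ of Section 4, let*
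$$f(x):=-\int_0^1|x'(t)|\,dt .$$
*Then $f$ is Lipschitz of rank $1$, and $\operatorname{epi}(f)$ is Gâteaux smooth of radius $\infty$ in $H_{\mathbb R}\times\mathbb R$. However, $f$ is not lower–$C^2$ on any open ball.*

**Proof.** The Lipschitz property follows from the Cauchy–Schwarz inequality.

Let $(x_0,\alpha_0)$ and $(x_1,\alpha_1)$ belong to $\operatorname{epi}(f)$. Put $\bar\alpha:=(\alpha_0+\alpha_1)/2$, and define $z_n$ as in Claim 4.3. By (4.2),
$$f(z_n)\to\tfrac12\big(f(x_0)+f(x_1)\big)\le\bar\alpha .$$
Hence the points $(z_n,\max\{\bar\alpha,f(z_n)\})$ lie in $\operatorname{epi}(f)$, and their second coordinates tend to $\bar\alpha$. Formula (4.3) and the parallelogram law in $\mathbb R$ now give (3.10) for $\operatorname{epi}(f)$, with $J$ the inclusion of $H_{\mathbb R}\times\mathbb R$ in $L^2\times\mathbb R$. By Proposition 3.3, the epigraph is Gâteaux smooth of radius $\infty$.

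Every open ball contains an $x$ whose derivative vanishes on some interval $[0,\tau]$, $\tau>0$. Put $v(t):=\min\{t,\tau\}$. Then $f(x\pm sv)=f(x)-s\tau$ for $s>0$. Convexity of $f+\sigma\|\cdot\|^2$ on the ball would force $s\tau\le\sigma s^2\|v\|^2$ for all small $s>0$, which is impossible. □
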